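# How Many Decisions Must a Tie-Breaking Rule Get Wrong? Sharp Bounds for Infinite Horizon Capacity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the suboptimal decisions that a planner must accept in infinite horizon capacity expansion with strictly concave installation costs, when each decision may use an arbitrarily long finite forecast. If the capacities are integers with greatest common divisor one and maximum $W$, the minimax expected number of errors among the first $L$ decisions is exactly $(W-1)/2$ for all large $L$. A randomized tie-breaking rule attains this value. If the capacities are rationally independent, then every deterministic procedure gets *every* decision wrong on some smooth demand arbitrarily close to a linear one. For two facilities we find the deterministic and randomized minimax values for all $L$. Finally, we construct one computable three-facility problem in which the optimal decisions of every computable strategy have lower density zero.

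---

A planner facing an infinite horizon must commit to each decision after examining only part of the future. When the optimum is unique, a long enough study horizon yields a correct first decision (Bean and Smith 1984). Ties do occur, however (Ryan and Bean 1989). Ryan, Bean and Smith [1992] met this difficulty with a lexicographic selection that converges to an optimal strategy in capacity expansion, whether or not the optimum is unique. Their stopping rule can fail, but in their example of failure the optimal strategies are still evident from the finite horizon solutions. Two questions remain:

1. If the planner must always decide eventually, how many of the decisions can be guaranteed optimal?
2. If the whole demand function is known, can an optimal strategy always be computed?

Later work has concentrated on the initial decision. Cheevaprawatdomrong, Schochetman, Smith and Garcia [2007] and Lortz, Dolinskaya, Ghate and Smith [2015] characterize when an optimal initial decision can be detected from finitely much data. Prat et al. [2024] characterize forecast horizons for energy storage and give an instance with none. Such results show that one error may be unavoidable. We know of no earlier determination of how many errors are unavoidable in capacity expansion. In a decision tree with arbitrary arc costs, repeated errors are easy to force. Here the facilities are fixed, paths recombine, and only the demand curve is free.

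We find that the answer depends on the arithmetic of the capacities. Assume strictly concave costs. For integer capacities with greatest common divisor one and maximum $W$, the best guarantee over the first $L$ decisions is exactly $(W-1)/2$ expected errors once $L$ is large. For rationally independent capacities, no deterministic procedure can guarantee even one optimal decision over the entire infinite horizon. This case includes almost every menu of real capacities drawn as in the experiments of Ryan, Bean and Smith. The second question has a negative answer for an explicit menu of three facilities, even though the finite horizon problems can be solved in exact rational arithmetic. As usual in the theory of solution horizons, these results concern exact optimality. An individual error may cost very little.

Several general ideas are borrowed. Counting errors against an adversary follows the mistake bound model of Littlestone [1988]. Choosing a value function first and deriving the data from it is the method of Boldrin and Montrucchio [1986]. Our last construction uses the delayed diagonalization that produces computable trees without computable paths (see Jockusch and Soare 1972).

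Section 1 defines the model, and Section 2 develops tools for constructing demands. Section 3 gives the algorithm and the matching lower bounds. Section 4 treats incommensurable capacities, and Section 5 concludes.

## 1 Problem Definition and Assumptions

We use the capacity expansion model of Bean and Smith [1985]. A *menu* consists of $n\ge2$ replicable facilities with capacities $0<X_1<\dots<X_n$ and costs $F_i=F(X_i)$. Throughout, $F$ is strictly increasing and strictly concave, with $F(0)=0$. The *Dixon-Clapp* costs $F(X)=KX^{1-\gamma}$, $0<\gamma<1$, are an example. The menu and an interest rate $r>0$ are fixed.

A *demand* is a continuous increasing bijection $D$ of $[0,\infty)$ for which the discount factor
$$w(x)=\exp(-rD^{-1}(x))$$
is integrable. Every positive, continuous, strictly decreasing, integrable function is a constant multiple of such a $w$. The constant affects no decision, so we ignore it when constructing demands.

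A facility is installed whenever capacity is exhausted. The set $\mathcal N$ of *nodes* consists of the nonnegative integer combinations of the $X_i$. Each bounded interval contains finitely many nodes. Decision $i$ at $x$ costs $F_iw(x)$ and leads to $x+X_i$. A *strategy* is an infinite sequence of decisions, starting at $0$ unless we say otherwise.

Let $V(x)$ be the least cost of a strategy starting at $x\ge0$. Then $V$ is nonincreasing, tends to zero, and satisfies $V(x)=\min_i\{F_iw(x)+V(x+X_i)\}$. For any function $u$, write
$$Q_iu(x)=\frac{u(x)-u(x+X_i)}{F_i}.$$
The optimality equation is then equivalent to
$$w(x)=\max_i Q_iV(x).\tag{1}$$
By iteration, $V$ is the only solution on $\mathcal N$ that tends to zero. For integer capacities the same holds on the nonnegative integers.

**Definition:** *A decision at $x$ is* optimal *if it attains the maximum in (1). Otherwise it is an* error.

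Each decision is thus judged from the node at which it is made, regardless of earlier errors.

**Definition:** *A* procedure *assigns a strategy to each demand, subject to the following condition. For every $D$ and $L$ there is a finite horizon $T$ such that all demands equal to $D$ on $[0,T]$ receive the same first $L$ decisions.*

This includes every rolling horizon method that always reaches a decision, whatever its tie-breaking and stopping rules. Horizons may depend on the data, and computation is unrestricted. A *randomized procedure* is a procedure drawn at random, with measurable decisions and horizons. The demand does not depend on the draw.

Let $e(L)$ be the infimum over procedures of the supremum over demands of the number of errors among the first $L$ decisions. Define $\bar e(L)$ in the same way for randomized procedures and expected errors. Clearly $\bar e(L)\le e(L)$.

**Lemma 1** *Suppose there is a demand $D$ with the following property. For all large $T$ there are demands $D'$ and $D''$, equal to $D$ on $[0,T]$, such that for every strategy the numbers of errors among its first $L$ decisions under $D'$ and $D''$ sum to at least $M$. Then $\bar e(L)\ge M/2$.*

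**Proof:** Let $p_T$ be the probability that a given randomized procedure fixes its first $L$ decisions for $D$ within horizon $T$. On this event it makes the same first $L$ decisions for $D'$ and $D''$. One of the two demands therefore gives at least $p_TM/2$ expected errors, and $p_T\to1$. ∎

## 2 Demands with Prescribed Optimal Decisions

We first locate a linear demand at which two facilities tie.

**Lemma 2** *There is a $\lambda>0$ such that, after all costs are multiplied by a common constant,*
$$F_i\ge 1-e^{-\lambda X_i}\quad\text{for all } i,\tag{2}$$
*with equality for at least two facilities. For Dixon-Clapp costs, the facilities with equality can be made exactly any given consecutive pair.*

**Proof:** The ratio $F_i/(1-e^{-\lambda X_i})$ is uniquely minimized by $i=n$ for small $\lambda$ and by $i=1$ for large $\lambda$. The sets of $\lambda$ on which the various facilities are unique minimizers are open and disjoint, so they cannot cover $(0,\infty)$. Take a $\lambda$ outside them and scale the minimum ratio to one.

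For Dixon-Clapp costs, apply this argument to the given pair alone. The logarithm of $X^{1-\gamma}/(1-e^{-\lambda X})$ has derivative $1-\gamma-\lambda X/(e^{\lambda X}-1)$ with respect to $\ln X$. It is therefore strictly convex in $\ln X$, and every capacity outside the pair has a strictly larger ratio. ∎

Call the facilities with equality in (2) *critical*, and put $d=r/\lambda$. For $D(t)=dt$ we have $w(x)=V(x)=e^{-\lambda x}$, and the critical facilities are optimal at every node.

**Definition:** *A demand is* $\epsilon$-linear *if it is infinitely differentiable, and $|D(t)-dt|\le\epsilon$ and $|D'(t)-d|\le\epsilon$ for all $t$.*

**Lemma 3** *For each $\epsilon>0$ there is a positive nonincreasing function $\eta$ on $\mathcal N$ with the following properties.*

*(a) Any numbers $w(x)$, $x\in\mathcal N$, with $|w(x)-e^{-\lambda x}|\le\eta(x)$ are the discount factors of an $\epsilon$-linear demand $D$. The numbers $e^{-\lambda x}$ give $D(t)=dt$. Changing the numbers only at nodes greater than $D(T)+1$ leaves $D$ unchanged on $[0,T]$.*

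*(b) If $|u|\le F_1\eta/2$ on $\mathcal N$ and $V(x)=e^{-\lambda x}+u(x)$, then the numbers $w(x)$ defined by (1) satisfy the bound in (a), and $V$ is their optimal cost function.*

**Proof:** Fix a smooth $\phi$ supported in $(-1,1)$ with $\phi(0)=1$, $|\phi|\le1$ and $|\phi'|\le2$. For each node $y$, choose $\omega_y\in(0,1]$ no larger than a third of the distance to the nearest other node. For a small $\kappa\in(0,1]$, take $\eta$ positive and nonincreasing with $\eta(y)\le\kappa\omega_ye^{-\lambda y}/2$.

(a) The numbers $s_y=-\ln w(y)-\lambda y$ satisfy $|s_y|\le\kappa\omega_y$. Put
$$s(x)=\sum_{y\in\mathcal N}s_y\,\phi\!\left(\frac{x-y}{\omega_y}\right),\qquad t(x)=\frac{\lambda x+s(x)-s(0)}{r}.$$
The summands have disjoint supports, so $|s|\le\kappa$ and $|s'|\le2\kappa$. For $\kappa$ small enough, $D=t^{-1}$ is $\epsilon$-linear. Also $e^{-rt(y)}=w(y)/w(0)$ at every node. Nodes greater than $D(T)+1$ contribute nothing to $t$ on $[0,D(T)]$.

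(b) We have $|Q_iu(x)|\le\eta(x)$, which together with (2) gives the bound on $w$. The function $V$ solves (1) and tends to zero. ∎

The next lemma shows how the remote future can break many ties at once. A *lane* is a residue class modulo $X_n$. Suppose that facility $n$ is the only optimal decision at all large nodes. Then every optimal strategy eventually stays in one lane. Let $R(x)$ be the finite set of lanes in which optimal strategies from $x$ end.

**Lemma 4** *Suppose that under $D$, facility $n$ is the only optimal decision at all large nodes. Let $\rho$ be any real function on lanes, and let $\psi(x)$ be its minimum over $R(x)$. For every $T$ there is a demand $D'$, equal to $D$ on $[0,T]$, with the following property. At each node $x\le D(T)$, decision $i$ is optimal under $D'$ if and only if it is optimal under $D$ and $\psi(x+X_i)=\psi(x)$.*

**Proof:** Choose $B>D(T)$ such that only $n$ is optimal at nodes $x\ge B$. For a small $\theta>0$, add $\theta\psi(x)/F_n$ to $w(x)$ at the nodes in $[B,B+X_n)$. Add $\theta\psi(x)$ to $V(x)$ at all nodes below $B+X_n$.

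Consider the slacks $F_iw(x)+V(x+X_i)-V(x)$. Only finitely many change, so the positive ones stay positive for small $\theta$. At $x\ge B$, the slack of decision $n$ remains zero. At $x<B$, a zero slack becomes $\theta[\psi(x+X_i)-\psi(x)]$. These quantities are nonnegative and at least one vanishes, because $R(x)$ is the union of the sets $R(x+X_i)$ over optimal $i$. Hence the new data satisfy (1), with the stated optimal decisions.

For small $\theta$ the new $w$ is still strictly decreasing on $\mathcal N$. Interpolate it between nodes without changing it on $[0,D(T)]$ or at large $x$. ∎

## 3 A Randomized Tie-Breaking Algorithm

Call the capacities *commensurable* if all their ratios are rational. In that case we choose units so that they are integers with greatest common divisor one, and we write $W=X_n$.

One pass of the following algorithm moves from the current node $x$ to a node at or beyond a given integer $N>x$. Like the algorithm of Ryan, Bean and Smith, it compares finite horizon costs exactly and follows a path that is optimal to its own endpoint. It differs in how it stops and how it chooses the endpoint. Let $V_T(z)$ be the least cost from $z$ when only installations up to time $T$ are charged.

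**Randomized Tie-Breaking Algorithm**

1. Consider all paths from $x$, stopped on first reaching a node $\ge N$. Let $Z$ be their set of endpoints, and let $g(z)$ be the least cost of such a path to $z$. Choose $\delta>0$ smaller than every nonzero absolute difference between the costs of two such paths.
2. Take the least integer $T$ with $D(T)\ge N+W$ and $F_ne^{-rT}\le\delta/W$.
3. List $Z$ in increasing order of $g(z)+V_T(z)$. Let $Z_0$ be the part of the list before the first gap greater than $\delta/W$, or all of $Z$ if there is no such gap.
4. Choose $z$ uniformly from $Z_0$. Follow the lexicographically smallest of the least cost paths to $z$ from Step 1.

**Theorem 5** *For commensurable capacities, a pass makes at most $W-1$ errors for every choice in Step 4, and at most $(W-1)/2$ errors on average. Consequently $e(L)\le W-1$ and $\bar e(L)\le(W-1)/2$ for every $L$.*

**Proof:** A strategy from $z\in Z$ first exceeds $D(T)$ at a point of $(D(T),D(T)+W]$. Hence $V(z)-V_T(z)$ lies between $V(D(T)+W)$ and $V(D(T))$. By the optimality equation, these two numbers differ by at most $F_ne^{-rT}\le\delta/W$.

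Put $H(z)=g(z)+V(z)$. Since $|Z|\le W$, Step 3 ensures that:

1. every value of $H$ on $Z\setminus Z_0$ exceeds every value on $Z_0$;
2. the values of $H$ on $Z_0$ differ by at most $\delta$.

Let $z$ be the chosen endpoint. For a node $y$ on the chosen path, let $S(y)$ be the cost of the path up to $y$, plus $V(y)$. Then $S$ is nondecreasing along the path, increases exactly at errors, and ends at $H(z)$.

Follow the path to $y$, and continue optimally until first reaching a node $z'\in Z$. This shows that $H(z')\le S(y)\le H(z)$, so $z'\in Z_0$ by the first property. Moreover $S(y)-H(z')$ is the difference between the costs of two paths from Step 1. It is at most $\delta$ by the second property, so it is zero.

Thus $S$ takes only values of $H$ on $Z_0$. The number of errors is at most the number of $z'\in Z_0$ with $H(z')<H(z)$. This number is at most $|Z_0|-1$, and its average over $z$ is at most $(|Z_0|-1)/2$. Finally, a pass with $x=0$ and $N=LW$ contains the first $L$ decisions. ∎

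By using rapidly increasing thresholds $N$, a single deterministic procedure can make its worst case error count grow as slowly as we please. We now show that the constants in Theorem 5 cannot be improved.

### 3.1 Two Facilities

**Theorem 6** *Let $n=2$. If $X_1/X_2$ is rational, let $q$ be its denominator in lowest terms. Otherwise let $q=\infty$. Then for every $L\ge1$,*
$$e(L)=\min\{L,q-1\},\qquad \bar e(L)=\tfrac12\min\{L,q-1\}.$$

**Proof:** Trivially $e(L)\le L$, and tossing a coin at each node gives $\bar e(L)\le L/2$. Theorem 5 supplies the other upper bounds.

For the lower bounds, put $M=\min\{L,q-1\}$ and
$$\Delta=\{aX_1+bX_2:\ a,b\ge0\text{ integers},\ a+b<M\}.$$
We first construct a demand under which both decisions are optimal on $\Delta$, and only facility 2 is optimal elsewhere. Both facilities are critical. By Lemma 3(b), it suffices to find a small $u$ with $Q_1u=Q_2u$ on $\Delta$ and $Q_1u<Q_2u$ elsewhere.

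Fix $0<\kappa<1-F_1/F_2$. On the nodes beyond $\max\Delta$, choose $u<0$ with $|u|\le F_1\eta/2$, and with $|u|$ at each such node after the first at most $\kappa$ times its value at the preceding node. At these nodes
$$Q_1u\le-(1-\kappa)|u|/F_1<-|u|/F_2\le Q_2u.$$
Treat the finitely many remaining nodes in decreasing order. The coefficient of $u(x)$ in $Q_1u(x)-Q_2u(x)$ is nonzero, so $u(x)$ can be chosen to give the required relation. Finally, multiply $u$ by a small positive constant. Call the resulting demand $D$.

Since $M<q$, the lanes of $0,X_1,\dots,MX_1$ are distinct. Number them $0,\dots,M$. Then
$$R(aX_1+bX_2)=\{a,a+1,\dots,M-b\}\qquad(a+b\le M).$$
Each of the first $M$ decisions of any strategy therefore removes one endpoint from this interval.

Run a deterministic procedure on $D$. Take $T$ large enough to fix its first $M$ decisions and to have $D(T)\ge\max\Delta$. Give $\rho$ the value $k$ on the lane removed by decision $k$, and the value $M+1$ on all other lanes. Decision $k$ raises $\psi$ from $k$ to $k+1$. Under the demand supplied by Lemma 4, the procedure makes the same $M$ decisions, and all are errors.

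For randomized procedures, apply Lemma 4 with $\rho(a)=a$ and with $\rho(a)=-a$. Each of the first $M$ decisions of any strategy is an error under one of the two resulting demands. Lemma 1 completes the proof. ∎

### 3.2 General Integer Menus

With more facilities, a planner might accept one error in order to jump to a safe lane. We prevent this by keeping all lanes equally exposed. The tool is a demand that places ties at isolated nodes.

An *instruction* consists of a residue $y$ modulo $W$, a facility $i<n$, and a label, *optional* or *forced*.

**Lemma 7** *Suppose the capacities are commensurable. For any list of instructions $(y_k,i_k)$, $k=1,\dots,P$, there are a demand and integers $s_k\equiv y_k \pmod W$, with $s_1\ge W$ and $s_{k+1}\ge s_k+W$, having the following property. The set of optimal decisions at $s_k$ is $\{i_k,n\}$ if instruction $k$ is optional, and $\{i_k\}$ if it is forced. At every other nonnegative integer the set is $\{n\}$.*

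**Proof:** We take $V(x)=\sum_{j\ge x}\beta^jp(j)$, with $\beta<1$ and $p$ positive and bounded, and define $w$ by (1). For $l<n$, the difference $Q_lV(x)-Q_nV(x)$ has the sign of
$$G_l(x)=\frac1{F_l}\sum_{j=0}^{X_l-1}\beta^jp(x+j)-\frac1{F_n}\sum_{j=0}^{W-1}\beta^jp(x+j).$$

First consider $G_l$ at $\beta=1$. If $p\equiv1$, strict concavity gives $G_l<0$. Given an instruction $(y,i)$, define a $W$-periodic sequence by
$$p^*(y+j)=F(j+1)-F(j),\qquad 0\le j<W.$$
These increments are positive and strictly decreasing. For $p=p^*$ we therefore have $G_l(x)=0$ when $x\equiv y$, and $G_l(x)<0$ otherwise.

In the definition of $p^*$ only, raise $F(X_i)$ slightly and lower $F(X_l)$ slightly for each other $l<n$. Now $G_i(x)>0$ for $x\equiv y$, and all the other $G_l(x)$ are negative. Fix $\beta<1$ so close to one that these strict inequalities hold for every instruction, and those for $p\equiv1$ hold as well.

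Let $p_\tau=1-\tau+\tau p^*$ for $0\le\tau\le1$. For $p=p_\tau$, the quantity $G_i(y)$ is increasing and affine in $\tau$, and vanishes at some $\tau_0\in(0,1)$. The quantities $G_l(x)$ with $l\ne i$ or $x\not\equiv y$ are negative, uniformly in $\tau$.

To carry out the instruction, use $p=p_{\tau(j)}$ on consecutive periods $[y+jW,\,y+(j+1)W)$. Let $\tau(j)$ rise from $0$ to $\tau_0$ and return to $0$ in small steps, taking the value $\tau_0$ exactly once. Let $s_k$ be the start of that peak period. Carry out the instructions in order, preceding each by at least $2W$ integers on which $p=1$. After the last one, set $p=1$.

During the instruction $(y,i)$, a window of $W$ integers starting at $x\equiv y$ lies within one period. Hence $G_i(x)$ is zero at $s_k$ and negative at the other such $x$. Every window is close to the corresponding window of some $p_\tau$, so all remaining $G_l(x)$ are negative if the steps are small enough. Small steps also give $\beta^Wp(x+W)<p(x)$ for all $x$. Thus $w=Q_nV$, and
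$$w(x)-w(x+1)=\beta^x\,[\,p(x)-\beta^Wp(x+W)\,]/F_n>0.$$

This realizes every instruction as optional. For each forced instruction, raise the peak value of $\tau$ slightly. Then $G_i(s_k)>0$. Only finitely many quantities change, so all the strict inequalities survive. Linear interpolation of $w$ gives the demand. ∎

**Theorem 8** *For every menu with commensurable capacities, $\bar e(L)=(W-1)/2$ for all sufficiently large $L$.*

**Proof:** Theorem 5 gives the upper bound. For the lower bound, consider the directed graph on the residues modulo $W$ with arcs $y\to y+X_i$, $i<n$. It is strongly connected because the capacities have greatest common divisor one.

This graph has a Hamiltonian path, by the following standard induction. Given such a path for the subgroup generated by $X_1,\dots,X_{i-1}$, traverse a translate of it, step by $X_i$ into the next coset, and repeat. Number the lanes $0,\dots,W-1$ along the Hamiltonian path.

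For a demand from Lemma 7, put $J_0=[0,s_1]$, $J_k=(s_k,s_{k+1}]$ for $0<k<P$, and $J_P=(s_P,\infty)$. Every strategy visits each $J_k$. On each $J_k$, the set $R(x)$ depends only on the lane of $x$. On $J_P$ it consists of that lane alone. In passing backward from $J_k$ to $J_{k-1}$, only the set of the residue $y_k$ changes:

- an optional instruction unites it with the set of $y_k+X_{i_k}$;
- a forced instruction replaces it by the set of $y_k+X_{i_k}$.

We choose the instructions in reverse order, in rounds $t=1,\dots,W-1$. After round $t$, each lane $j\le W-1-t$ will hold $\{j,\dots,j+t\}$, and every other lane will hold a copy of one of these sets. This is true initially, with $t=0$.

In round $t$, for $j=0,\dots,W-1-t$ in turn, unite the set of lane $j$ with that of lane $j+1$. This produces $\{j,\dots,j+t\}$. Then treat the remaining lanes in increasing order of directed distance to $\{0,\dots,W-1-t\}$. Use a forced instruction to give each the set of a successor one step closer. This completes the round.

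Every strategy now visits, in order, nodes at which $\max R-\min R$ equals $W-1,W-2,\dots,0$. It does so within its first $s_P+1$ decisions. At least $W-1$ of these decisions therefore change $\min R$ or $\max R$.

Apply Lemma 4, for large $T$, with $\rho(j)=j$ and with $\rho(j)=-j$. Each of these decisions is an error under at least one of the two demands. Lemma 1 gives $\bar e(L)\ge(W-1)/2$ for $L>s_P$. ∎

## 4 Application to Incommensurable Capacities

When two capacities have an irrational ratio, Theorem 6 forces any finite number of initial errors. In fact one demand can force them all.

**Theorem 9** *Suppose $X_1,\dots,X_n$ are linearly independent over the rationals. For every deterministic procedure and every $\epsilon>0$, there is an $\epsilon$-linear demand under which every decision of the procedure is an error.*

**Proof:** Each node determines how many facilities of each type have been installed. Start with $w^0(x)=e^{-\lambda x}$ and $x_0=0$. We construct $w^1,w^2,\dots$, with corresponding demands $D^k$ from Lemma 3(a).

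At stage $k\ge1$, run the procedure on $D^{k-1}$. Let $i_k$ be its $k$th decision, put $x_k=x_{k-1}+X_{i_k}$, and let $T_k$ be a horizon that fixes its first $k$ decisions. Choose a critical facility $j_k\ne i_k$ and a node
$$z_k=x_{k-1}+mX_{j_k},\qquad m\ge1,$$
greater than $D^{k-1}(T_k)+1$ and greater than all earlier $z_l$. Choose $0<\theta_k\le\eta(z_k)$, with $\theta_k\le\theta_{k-1}F_1/(3F_n)$ if $k>1$. Obtain $w^k$ from $w^{k-1}$ by subtracting $\theta_k$ at $z_k$.

Let $w$ include all these changes, and let $D$ be its demand. Both $D$ and every $D^l$ with $l\ge k$ agree with $D^{k-1}$ on $[0,T_k]$. Hence the procedure chooses $i_1,i_2,\dots$ under $D$.

Under $w^0$, every strategy from $x=x_{k-1}$ costs at least $e^{-\lambda x}$, and repeating $j_k$ forever costs exactly this amount. The latter strategy visits $z_k$, so under $w$ it costs at most
$$e^{-\lambda x}-F_1\theta_k.$$

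For each $l$, the node $z_l$ contains fewer facilities of type $i_l$ than $x_l$ does, so it cannot be reached from $x_l$. Also $z_k\ne x$. A strategy from $x$ that begins with $i_k$ therefore visits none of $z_1,\dots,z_k$. Under $w$ it costs at least
$$e^{-\lambda x}-F_n\sum_{l>k}\theta_l\ \ge\ e^{-\lambda x}-F_1\theta_k/2.$$
Thus $i_k$ is an error. ∎

For $n=2$, the optimal decision is then unique at every node that the procedure visits. A longer study would have found it each time. Yet the planner cannot simply wait for the stopping rule of Ryan, Bean and Smith. Under $D(t)=dt$, every path to $x$ costs $1-e^{-\lambda x}$, so no node is dominated. The nodes $aX_1$ are reached only by facility 1, and the nodes $bX_2$ only by facility 2. Both initial decisions thus survive their tie-breaking step at every horizon, under either numbering of the facilities. In particular, their termination statement for the discounted knapsack problem does not extend from integer to real capacities.

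For the cost law used in their experiments, commensurability is the exact dividing line.

**Theorem 10** *For Dixon-Clapp costs, $\bar e(L)$ is bounded if and only if the capacities are commensurable. If they are not, then $\bar e(L)\ge L/2$ for every $L$.*

**Proof:** The commensurable case is Theorem 5. Otherwise some consecutive pair $i,j$ has an irrational capacity ratio. By Lemma 2, make exactly this pair critical. Choose a rational-linear function $h$ on the rational span of the capacities, with $h(X_j)=0$ and $h(X_i)=1$.

Given $T$, take $B>\max\{dT+1,LX_n\}$. Apply Lemma 3(b) with $u=\theta h$ at nodes below $B+X_n$ and $u=0$ elsewhere, where $\theta>0$ is small. At nodes $x<B$,
$$Q_lV(x)=\frac{e^{-\lambda x}(1-e^{-\lambda X_l})-\theta h(X_l)}{F_l}.$$
This equals $e^{-\lambda x}$ for $l=j$. For small $\theta$ it is strictly less for every other $l$.

The demand therefore equals $dt$ on $[0,T]$, and $j$ is the only optimal decision below $B$. Interchanging $i$ and $j$ gives a second such demand, under which only $i$ is optimal below $B$. Apply Lemma 1 with $M=L$. ∎

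### 4.1 One Demand That Defeats Every Algorithm

So far the demand has depended on the procedure, which sees only finite forecasts. We now remove both features. A strategy is *computable* if some Turing machine prints it. The machine may be designed for the particular problem and may contain a program for the entire demand function.

Take $r=1$ and $F(X)=1-e^{-X}$, with
$$(X_1,X_2,X_3)=(\ln2,\ln3,\ln5),\qquad (F_1,F_2,F_3)=(\tfrac12,\tfrac23,\tfrac45).$$
All three facilities are critical for $\lambda=d=1$. Identify a node with its facility counts $(a,b,c)$. Its *level* is $a+b+c$ and its *layer* is $c$.

**Theorem 11** *For this menu and every $\epsilon>0$, there is a computable $\epsilon$-linear demand such that:*

*(i) the discount factor at each node is a rational number that can be computed exactly from $(a,b,c)$;*

*(ii) for every computable strategy,*
$$\liminf_{L\to\infty}\frac1L\,\#\{k\le L:\text{decision }k\text{ is optimal}\}=0.$$

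**Proof:** In Lemma 3, take $\phi$ computable and take $\kappa$, $\omega_y$ and $\eta(y)$ to be computably chosen rationals. A demand constructed there is then computable whenever (i) holds. We will define $u$ and apply Lemma 3(b). This gives
$$w(x)=2^{-a}3^{-b}5^{-c}+\max_iQ_iu(x),\tag{3}$$
and the maximizers are the optimal decisions.

*Step 1: Blocks and transfers.* Put $\ell_0=0$, $\ell_k'=(k+1)(\ell_k+1)$ and $\ell_{k+1}=\ell_k'+N_k$, where $N_k$ is the number of nodes at level $\ell_k'$. *Block* $k$ consists of the levels in $[\ell_k,\ell_k')$. *Transfer* $k$ consists of the levels in $[\ell_k',\ell_{k+1})$. The nodes at level $\ell_k'$ are the *exits* of block $k$.

List these exits as $z_1,\dots,z_{N_k}$, with layers $c_1\le\dots\le c_{N_k}$. The *route* of $z_j$ installs facility 3 exactly $j$ times and then facility 1 exactly $N_k-j$ times. After $t$ steps it is in layer $c_j+\min\{j,t\}$. In particular, the routes end in distinct layers.

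The routes are also disjoint. The coordinate $b$ is constant on each route. Two exits with the same $b$ have different layers, and the strict order of their layers persists along their routes.

At a transfer node $x$ on a route, let $\sigma(x)$ be the route's decision. At other transfer nodes let $\sigma(x)=1$. The *admissible* decisions are 1 and 2 at block nodes, and $\sigma(x)$ at a transfer node $x$. Note that $\sigma=3$ at every exit.

*Step 2: A base function.* On each block and its exits, let $u^0=-\alpha/(c+1)$, with a constant $\alpha>0$ depending on the block. On each remaining level, let $u^0=\alpha$ where $\sigma=1$ and $u^0=-\alpha$ where $\sigma=3$, with $\alpha>0$ depending on the level. Choose these rational constants effectively, in order of increasing level, so that $|u^0|\le F_1\eta/4$ and
$$|u^0(x+X_i)|\le|u^0(x)|/20\quad\text{for every transfer node $x$ and every $i$.}$$

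At block nodes, $Q_1u^0=Q_2u^0=0>Q_3u^0$. At transfer nodes, use the values $1/F_i=2,\frac32,\frac54$. The unique maximizer of $Q_iu^0$ is 1 where $u^0>0$, and 3 where $u^0<0$. Hence the maximizers are exactly the admissible decisions.

Each level is finite. We can therefore compute positive nonincreasing rationals $\mu_\ell$ with the following property. If $|v|\le\mu_\ell$ on every level $\ell$, then $|u^0+v|\le F_1\eta/2$, and only admissible decisions maximize $Q_i(u^0+v)$.

*Step 3: A correction for each machine.* List the Turing machines with output alphabet $\{1,2,3\}$ effectively, with each occurring infinitely often. If machine $k$ never prints $\ell_k'$ decisions, put $v_k=0$. Otherwise suppose it prints the $\ell_k'$th decision at step $t_k\ge1$. Let $x_\ell$ be the node reached by its first $\ell$ decisions.

For an exit $z$ of block $k$, let $\rho(z)$ be the largest $\ell\in[\ell_k,\ell_k']$ such that $z$ is reachable from $x_\ell$ using facilities 1 and 2. Put $\rho(z)=0$ if there is no such $\ell$. Extend $\rho$ backward through block $k$ by
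$$\rho(x)=\min\{\rho(x+X_1),\rho(x+X_2)\}.\tag{4}$$
Then $\rho(x_\ell)\ge\ell$ for $\ell_k\le\ell\le\ell_k'$.

Suppose the machine chooses $i\in\{1,2\}$ at a node $x_\ell$ of the block. The exit reached from $x_\ell$ by using only the other of these two facilities is unreachable from all the machine's later nodes. Hence $\rho(x_\ell)=\ell$, and
$$\rho(x_\ell)<\rho(x_{\ell+1}).\tag{5}$$

If $k\ge1$, each layer contains at most one endpoint of a route of transfer $k-1$. In each layer that contains one, subtract the endpoint's value from $\rho$ throughout that layer of block $k$ and its exits. This preserves (4) and (5), and makes $\rho$ vanish at these endpoints.

Next, for $j=k,\dots,k+t_k-1$ in turn, define $\rho$ on block $j+1$ and its exits to be constant on each layer. Its value is $\rho(z)$ if the route of an exit $z$ of block $j$ ends in that layer, and zero if no route does. On the transfers with indices from $\max\{k-1,0\}$ to $k+t_k-1$, define $\rho$ backward by
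$$\rho(x)=\rho(x+X_{\sigma(x)}).$$
This agrees with the values already assigned to exits. When $k\ge1$ it gives zero at the exits of block $k-1$. Put $\rho=0$ at all other nodes.

Let $v_k=\theta\rho$, where the rational $\theta>0$ is chosen effectively so that $|v_k|\le2^{-k-1}\mu_\ell$ on every level $\ell$. This is possible because $\rho$ has finite support. By construction:

1. on every block other than block $k$, together with its exits, $v_k$ is constant on each layer;
2. $Q_{\sigma(x)}v_k(x)=0$ at every transfer node $x$, except possibly at the exits of block $k+t_k$.

*Step 4: Verification.* Put $u=u^0+\sum_{k\ge0}v_k$. By Step 2, Lemma 3(b) applies and all optimal decisions are admissible.

At a node of block $k$, the first property gives $Q_iu=Q_iv_k$ for $i=1,2$. By (4), the larger of these is zero. Thus $w=2^{-a}3^{-b}5^{-c}$ on every block.

At a transfer node $x$, the maximum in (3) is $Q_{\sigma(x)}u(x)$. By the second property, this equals $Q_{\sigma(x)}u^0(x)$ unless $x$ is an exit of some block $j$. In that case we must also add the terms from those $k<j$ with $t_k=j-k$. Running each of these machines for $j-k$ steps identifies the terms and allows us to compute them exactly. This proves (i).

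A computable strategy is printed by machine $k$ for infinitely many $k$. For each such $k$, all its decisions in block $k$ are errors. Indeed, facility 3 is inadmissible there, and a choice $i\in\{1,2\}$ has $Q_iu<0$ by (5). The fraction of optimal decisions among the first $\ell_k'$ is therefore at most $\ell_k/\ell_k'<1/(k+1)$. This proves (ii). ∎

The convergence theorem of Ryan, Bean and Smith applies to this problem, so their lexicographic selections do converge to an optimal strategy. By Theorem 11, neither that strategy nor any other optimal strategy is computable. Replacing the selection rule therefore cannot help.

## 5 Conclusions

In capacity expansion with strictly concave costs, convergence of finite horizon selections is compatible with very different guarantees on the decisions actually implemented. For commensurable capacities, a randomized choice among efficient paths makes at most $(W-1)/2$ expected errors in any prescribed number of initial decisions, and over long runs no procedure does better. For rationally independent capacities, every deterministic procedure can be made wrong at every step. In one computable three-facility problem, even full knowledge of the demand does not secure a positive lower density of optimal decisions. General guarantees for real capacities must therefore rest on further assumptions or on near-optimality.

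Two questions are left open. For integer menus of three or more facilities, we have located the deterministic value $e(L)$, for large $L$, only between $(W-1)/2$ and $W-1$. We also do not know whether Theorem 11 holds for some menu of two facilities.
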